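\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\diam}{\mathrm{diam}}
\newcommand{\hull}{\mathrm{hull}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\GtC}{\textsc{GtC}}
\newcommand{\Gathering}{\textsc{Gathering}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textsf{#1.}}\;}

\title{A Short Proof of the Quadratic Runtime Bound\\
for $\lambda$-Contracting Gathering Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fully synchronous point robots in $\mathbb{R}^d$ that have viewing
range $1$ and start in a connected configuration of diameter $\Delta$.
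Castenow, Harbig, Jung, Kling, Knollmann, and Meyer auf der Heide introduced
the class of \emph{$\lambda$-contracting gathering protocols} for such robots.
Their main theorem states that each of these protocols brings all robots to one
point within $256\pi\Delta^2/\lambda^3+1$ rounds, and within
$171\pi\Delta^2/\lambda^3+1$ rounds in the plane.

We give a one-page proof under the same assumptions, with the bound
$128\Delta^2/\lambda^3+1$ in every dimension. It replaces the geometry of
spherical caps by two estimates on inner products and needs nothing beyond the
parallelogram law and the triangle and Cauchy--Schwarz inequalities. The same
method shows that the $d$-dimensional \textsc{Go-To-The-Center} protocol gathers
within $512\Delta^2+1$ rounds, although no single $\lambda>0$ makes it
$\lambda$-contracting in all dimensions.
\end{abstract}

\section{Introduction}

Suppose that $n$ robots are scattered in $\mathbb{R}^d$ and that each of them
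sees only its immediate surroundings. The \Gathering{} problem asks them to meet
at one point, which they are free to choose. A natural rule is to let every robot
move well into the convex hull of the robots it sees, while taking care that the
swarm does not fall apart. Castenow et al.~\cite{CHJKKM} made this rule precise
with their \emph{$\lambda$-contracting gathering protocols}. They proved that
all these protocols finish in $\mathcal{O}(\Delta^2)$ rounds for constant
$\lambda$, where $\Delta$ is the largest initial distance between two robots.
The bound involves neither $n$ nor $d$. This paper gives a much shorter proof of
their theorem.

\head{Robot Model}
As in~\cite{CHJKKM}, we work in the $\mathcal{OBLOT}$ model~\cite{FPS}. Robots
are points, and several of them may share a position. They run the same
deterministic protocol and have no identifiers, no memory, and no common
coordinate system. Their viewing range is normalized to $1$. Time is fully
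synchronous: in each round, all robots look at the positions within their viewing
range, compute a target point, and move all the way to it.

\head{Results in a Nutshell}
From a connected initial configuration, a $\lambda$-contracting gathering
protocol needs at most $128\Delta^2/\lambda^3+1$ rounds in any dimension
(Theorem~\ref{thm:main}). The proof consists of two lemmas, one for each of two
consecutive rounds. A small variation gives the bound $512\Delta^2+1$ for
\textsc{Go-To-The-Center} (\GtC) in any dimension (Theorem~\ref{thm:gtc}).

\subsection{Related Work}

\head{Runtimes}
Ando et al.~\cite{AOSY} proposed \GtC, in which a robot heads for the center of
the smallest circle around its neighbors. Degener et al.~\cite{DKLMPW} bounded
its runtime by $\mathcal{O}(n+\Delta^2)$. They showed that either robots merge or
a small segment of the circle enclosing the whole swarm is vacated. Braun et
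al.~\cite{BCM} carried this analysis over to three dimensions.

The closest work is that of Castenow et al.~\cite{CHJKKM}.\footnote{All numbered
references to~\cite{CHJKKM}, and all comments on it, concern the arXiv version.}
Their main theorem bounds the runtime of $\lambda$-contracting gathering
protocols by $171\pi\Delta^2/\lambda^3+1$ in the plane (Theorem~5) and by
$256\pi\Delta^2/\lambda^3+1$ in $\mathbb{R}^d$ (Theorem~10). Its proof considers
three nested caps of the smallest ball enclosing the swarm. It estimates their
heights through an inscribed polygon and Jung's theorem, treats robots with large
and small neighborhoods separately, and follows them through the caps to show
that the innermost cap is empty after two rounds. We know of no different proof.
The same paper contains a lower bound of $\Omega(\Delta^2)$ and collision-free
protocols for \textsc{Near-Gathering}, which we do not revisit.

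\head{Squared Distances}
Calculations with squared distances are a familiar route to dimension-free bounds
in approximate agreement. F\"ugger and Nowak~\cite{FN} obtain such bounds for a
midpoint rule. Melnyk~\cite{Mel} and Milentijevi\'c and Schmid~\cite{MS} do so
for rules based on smallest enclosing balls. In particular, an analogue of our
inequality~\eqref{eq:depth} for centers of such balls appears in the proof
of~\cite[Lemma~4.11]{Mel}. These results rely on different processes having
overlapping views, which distant robots do not have, and they concern approximate
rather than exact agreement.

\subsection{Our Contribution \& Outline}

Our proof keeps two ideas from~\cite{CHJKKM}. Progress is measured over two
rounds by the radius of a ball around the swarm, a measure that goes back
to~\cite{DKLMPW}. Also, nearby robots with small neighborhoods have the same
neighborhood and therefore merge, as in the proof of~\cite[Lemma~9]{CHJKKM}.

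The new step is to bound the \emph{inner product of two distinct positions}. This
one quantity accounts both for their distance from the boundary of the ball and
for their distance from each other. Since it is bilinear, a bound on it passes to
convex combinations by averaging. As a result, we need no caps, no trigonometry,
and no appeal to Jung's theorem. Large and small neighborhoods are handled by one
estimate, and neither the last rounds nor higher dimensions require an extra
argument. No lemma of~\cite{CHJKKM} is assumed.

\head{Outline}
Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:class} recalls
the class of protocols, gives the complete proof of the runtime bound, and
discusses \GtC{} as an example. Section~\ref{sec:conclusion} concludes. The
proofs about \GtC, which the main theorem does not depend on, are in
Appendix~\ref{app:gtc}.

\section{Notation}\label{sec:notation}

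The robots are $r_1,\dots,r_n$, and $p_i(t)\in\mathbb{R}^d$ is the position of
$r_i$ in round $t\in\mathbb{N}_0$. Thus $p_i(t+1)$ is the target point that $r_i$
computes in round $t$. We write $\ip{\cdot}{\cdot}$ for the Euclidean inner
product and $|\cdot|$ for its norm. The \emph{neighborhood} of $r_i$ is
\[
  N_i(t)=\{r_j : |p_i(t)-p_j(t)|\le 1\},
\]
which includes $r_i$ itself. The convex hull of the positions of these robots is
$\hull_i^t$, and its diameter is $\diam_i(t)$. The swarm is \emph{connected} in
round $t$ if the graph joining each robot to its neighbors is connected. We
always assume that it is connected in round $0$, and we put
$\Delta=\max_{i,j}|p_i(0)-p_j(0)|$. The swarm is \emph{gathered} if all positions
coincide.

For the analysis, we fix the origin at $p_1(0)$ once and for all and define
\[
  R(t)=\max_i |p_i(t)| .
\]
Then $R(0)\le\Delta$. By convexity, every point of every $\hull_i^t$ has norm at
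most $R(t)$.

\section{The Class of Gathering Protocols}\label{sec:class}

\subsection{\texorpdfstring{$\lambda$}{Lambda}-contracting Protocols}

The following definitions are those of~\cite[Section~3.1]{CHJKKM}, including the
threshold $1/2$. Throughout, $0<\lambda\le 1$.

\begin{definition}
A point $p$ is \emph{$\lambda$-centered} in a convex polytope $Q$ of diameter $D$
if $p=(a+b)/2$ for some $a,b\in Q$ with $|a-b|=\lambda D$.
\end{definition}

\begin{definition}
A \emph{$\lambda$-contracting gathering protocol} has the following properties in
every round $t$ and for all robots $r_i,r_j$.
\begin{description}
  \item[Connectivity preserving.] The swarm is connected in round $t$.
  \item[Contracting.] The point $p_i(t+1)$ is $\lambda$-centered in $\hull_i^t$.
  \item[Collapsing.] If $N_i(t)=N_j(t)$ and $\diam_i(t)\le 1/2$, then
        $p_i(t+1)=p_j(t+1)$.
\end{description}
\end{definition}

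In~\cite{CHJKKM}, target points must also be independent of the robots' local
coordinate systems, and the initial positions must be distinct. We use neither
assumption.

\subsection{Analysis of \texorpdfstring{$\lambda$}{Lambda}-contracting Protocols}

\begin{theorem}\label{thm:main}
Consider a connected swarm of diameter $\Delta$ in $\mathbb{R}^d$, for any
$d\ge1$, with viewing range $1$. Every $\lambda$-contracting gathering protocol
gathers it within
\[
  \frac{128\,\Delta^2}{\lambda^3}+1
\]
fully synchronous rounds.
\end{theorem}

Since $128<171\pi$, this implies both Theorem~5 and Theorem~10 of~\cite{CHJKKM}.

\head{High-Level Description}
Two points in a ball of radius $R$ around the origin have an inner product close
to $R^2$ only if they are near the boundary and near each other. One round of the
protocol rules this out for distinct positions: robots that end up near the
boundary had small neighborhoods, and if they also end up near each other, they
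have merged. In the next round, each robot moves to the midpoint of two convex
combinations $a$ and $b$ of the positions it sees. When we expand $\ip{a}{b}$,
pairs of distinct positions carry weight at least $\lambda$. Hence the squared
radius drops by a constant.

\head{Detailed Analysis}
We begin with the first of the two rounds.

\begin{lemma}\label{lem:first}
Let $t$ be a round of a $\lambda$-contracting gathering protocol, and let
$R=R(t)$. Then $R(t+1)\le R$, and any two distinct positions $x,y$ occupied in
round $t+1$ satisfy
\[
  \ip{x}{y}\le R^2-\frac{\lambda^2}{32}.
\]
\end{lemma}

\begin{proof}
Write $D_i=\diam_i(t)$. For each robot $r_i$, we have $p_i(t+1)=(a+b)/2$ with
$a,b\in\hull_i^t$ and $|a-b|=\lambda D_i$. The parallelogram law
$\bigl|\frac{a+b}{2}\bigr|^2=\frac{|a|^2+|b|^2}{2}-\frac{|a-b|^2}{4}$ gives
\begin{equation}\label{eq:depth}
  |p_i(t+1)|^2\le R^2-\frac{\lambda^2}{4}D_i^2 .
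\end{equation}
In particular, $R(t+1)\le R$. Now let $x=p_i(t+1)$ and $y=p_j(t+1)$ be distinct.
By~\eqref{eq:depth} and $\lambda^2/4\le 1$,
\[
  2\ip{x}{y}=|x|^2+|y|^2-|x-y|^2
  \le 2R^2-\frac{\lambda^2}{4}\bigl(D_i^2+|x-y|^2+D_j^2\bigr).
\]
It suffices to show that the sum in parentheses exceeds $1/4$.

Suppose it does not. Then $D_i,D_j\le 1/2$. Moreover, $p_i(t),x\in\hull_i^t$ and
$p_j(t),y\in\hull_j^t$, so the triangle and Cauchy--Schwarz inequalities yield
\[
  |p_i(t)-p_j(t)|\le D_i+|x-y|+D_j\le\sqrt{3/4}<1 .
\]
Thus $r_j\in N_i(t)$. All robots of $N_i(t)$ are then within distance
$D_i\le1/2$ of $r_j$, so $N_i(t)\subseteq N_j(t)$. By symmetry, the two
neighborhoods are equal. As the protocol is collapsing, $x=y$, a contradiction.
\end{proof}

The second round is covered by a statement about finite point sets.

\begin{lemma}\label{lem:second}
Let $\delta\ge0$, and let $S$ be a finite set of at least two points, each of norm
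at most $R$. Suppose that $\ip{x}{y}\le R^2-\delta$ for all distinct $x,y\in S$.
Then every $\lambda$-centered point $p$ of the convex hull of $S$ satisfies
\[
  |p|^2\le R^2-\frac{\lambda\delta}{2}.
\]
\end{lemma}

\begin{proof}
Let $D>0$ be the diameter of $S$. Write $p=(a+b)/2$ with $|a-b|=\lambda D$, where
$a=\sum_{x\in S}\alpha_x x$ and $b=\sum_{y\in S}\beta_y y$ are convex
combinations. The products $\alpha_x\beta_y$ are nonnegative and sum to $1$. Put
$s=\sum_{x\ne y}\alpha_x\beta_y$. Then
\[
  \lambda D=\Bigl|\sum_{x,y}\alpha_x\beta_y\,(x-y)\Bigr|\le sD
  \qquad\text{and}\qquad
  \ip{a}{b}=\sum_{x,y}\alpha_x\beta_y\ip{x}{y}\le R^2-s\delta .
\]
So $s\ge\lambda$, and $4|p|^2=|a|^2+|b|^2+2\ip{a}{b}\le 4R^2-2\lambda\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the swarm is not gathered in round $t+1$. Since it is connected,
every robot has a neighbor at a position other than its own. By
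Lemma~\ref{lem:first}, the set of positions of the robots in $N_i(t+1)$ therefore
satisfies the hypotheses of Lemma~\ref{lem:second} with $R=R(t)$ and
$\delta=\lambda^2/32$. This holds for every $i$, so
\begin{equation}\label{eq:drop}
  R(t+2)^2\le R(t)^2-\frac{\lambda^3}{64}.
\end{equation}
If the swarm is gathered in none of the rounds $1,3,\dots,2k-1$, then
\eqref{eq:drop} gives $0\le R(2k)^2\le\Delta^2-k\lambda^3/64$. This is impossible
for $k=\lfloor 64\Delta^2/\lambda^3\rfloor+1$. Hence the swarm is gathered by
round $2k-1\le128\Delta^2/\lambda^3+1$. It stays gathered, because from then on
each $\hull_i^t$ is a single point.
\end{proof}

\subsection{An Example: \textsc{Go-To-The-Center}}

We use the $d$-dimensional version $d$-\GtC{} from~\cite{CHJKKM}. In round $t$,
robot $r_i$ determines the center $c$ of the smallest ball enclosing the positions
of $N_i(t)$. For each $r_j\in N_i(t)$, it also forms the \emph{limit ball} of
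radius $1/2$ around $(p_i(t)+p_j(t))/2$. It then moves along the segment towards
$c$ as far as it can without leaving any limit ball.

Section~3.3 of~\cite{CHJKKM} derives a dimension-free runtime for $d$-\GtC{} from
statements which imply that it is $(\sqrt2/16)$-contracting for all $d$. The next
proposition shows that this intermediate claim fails for $d\ge256$. The main
theorem of~\cite{CHJKKM} is not affected.

\begin{proposition}\label{prop:simplex}
If $d$-\GtC{} is $\lambda$-contracting for all connected swarms in
$\mathbb{R}^d$, then $\lambda\le\sqrt{2/(d+1)}$.
\end{proposition}

The dimension-free runtime is nevertheless correct, since the two estimates above
can be checked for $d$-\GtC{} directly.

\begin{theorem}\label{thm:gtc}
For every $d\ge1$, the protocol $d$-\GtC{} gathers a connected swarm of diameter
$\Delta$ with viewing range $1$ within $512\Delta^2+1$ fully synchronous rounds.
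\end{theorem}

\section{Conclusion \& Future Work}\label{sec:conclusion}

The quadratic runtime of $\lambda$-contracting gathering protocols comes from two
facts. One round pushes the inner products of distinct positions below the squared
radius, and the next round turns this gap into a smaller radius. The proof also
shows where the factor $\lambda^{-3}$ arises: the first round contributes
$\lambda^2$ and the second contributes $\lambda$. We have not optimized the
constant $128$, and we do not know whether the exponent $3$ can be lowered.

\appendix

\section{Proofs for \textsc{Go-To-The-Center}}\label{app:gtc}

We use one classical fact~\cite{EH}: the center of the smallest ball enclosing a
finite set $S\subset\mathbb{R}^d$ is a convex combination of points of $S$ that
lie on the boundary of this ball.

\subsection{Proof of Theorem~\ref{thm:gtc}}

Consider one move of a robot from $q$ to $p$. Let $S$ be the set of positions it
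sees, $D$ the diameter of $S$, and $c$ and $\rho$ the center and radius of the
smallest ball enclosing $S$. Then $D/2\le\rho\le1$, since the unit ball around $q$
contains $S$. Write $c=\sum_{x\in S}w_x x$ as a convex combination in which
$|x-c|=\rho$ whenever $w_x>0$. Expanding the squares around $c$ gives
\begin{equation}\label{eq:variance}
  \sum_x w_x|x|^2=|c|^2+\rho^2
  \qquad\text{and}\qquad
  \sum_{x,y}w_xw_y|x-y|^2=2\rho^2 .
\end{equation}

\head{Basic Properties}
These are known~\cite{AOSY,CHJKKM}, and we include the short arguments. Two
neighbors stay in their common limit ball, so connectivity is preserved. If
$D\le1/2$, then $c$ lies in every limit ball, because $c$ and the centers of these
balls belong to the convex hull of $S$. In that case $p=c$ depends only on $S$, so
the protocol is collapsing. In general, $(q+c)/2$ has distance
$|c-x|/2\le1/2$ from $(q+x)/2$ for every $x\in S$. Therefore
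$p=(1-\theta)q+\theta c$ with $1/2\le\theta\le1$, and $p$ lies in the convex hull
of $S$. By convexity of $|\cdot|^2$, for every $\eta\ge0$,
\begin{equation}\label{eq:half}
  |q|\le R \ \text{ and }\ |c|^2\le R^2-\eta
  \quad\Longrightarrow\quad |p|^2\le R^2-\eta/2 .
\end{equation}

\head{First Round}
Let $R=R(t)$ and consider a move in round $t$. The first identity
in~\eqref{eq:variance} gives $|c|^2\le R^2-D^2/4$, so $|p|^2\le R^2-D^2/8$
by~\eqref{eq:half}. This is~\eqref{eq:depth} with $\lambda^2=1/2$. Apart
from~\eqref{eq:depth}, the proof of Lemma~\ref{lem:first} uses only the collapsing
property and $p_i(t+1)\in\hull_i^t$. Hence $R(t+1)\le R$, and distinct positions
in round $t+1$ have inner product at most $R^2-1/64$.

\head{Second Round}
Suppose that the swarm is not gathered in round $t+1$, and consider a move in that
round. Connectivity gives $D>0$. With $s=\sum_{x\ne y}w_xw_y$, the second identity
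in~\eqref{eq:variance} gives $sD^2\ge2\rho^2\ge D^2/2$, so $s\ge1/2$. Consequently,
\[
  |c|^2=\sum_{x,y}w_xw_y\ip{x}{y}\le R^2-\frac{s}{64}\le R^2-\frac1{128}.
\]
By~\eqref{eq:half}, $R(t+2)^2\le R(t)^2-1/256$. Summing as in the proof of
Theorem~\ref{thm:main} gives the bound $512\Delta^2+1$. \qed

\subsection{Proof of Proposition~\ref{prop:simplex}}

Place $d+1$ robots on the vertices of a regular simplex with edge length $1/2$.
By the basic properties above, all of them move to the center of the smallest
enclosing ball, which by symmetry is the barycenter $c$. So $c$ must be
$\lambda$-centered in the simplex.

This property is invariant under similarities. We may therefore take the vertices
to be the standard basis of $\mathbb{R}^{d+1}$, so that the diameter is $\sqrt2$
and every coordinate of $c$ is $1/(d+1)$. If $c+v$ and $c-v$ both lie in the
simplex, their coordinates are nonnegative, so each coordinate of $v$ has absolute
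value at most $1/(d+1)$. The segment between them thus has length
$2|v|\le2/\sqrt{d+1}$. It follows that $\lambda\sqrt2\le2/\sqrt{d+1}$. \qed

\end{document}
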